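\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb,amsfonts}

\renewcommand{\Re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Sx}{\Sigma_{\xi}}
\newcommand{\pst}{\pi^{\mathrm{st}}}
\newcommand{\qedblack}{\hfill\ensuremath{\blacksquare}}

\begin{document}

\begin{frontmatter}

\title{Bayes-Optimal Data-Driven Minimum-Variance Control of\\ Fully Actuated Systems with a Known Input Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a linear system with Gaussian noise whose state matrix is unknown and is described by the Gaussian posterior of an offline dataset.
We ask how small the state covariance can be kept by any causal policy, including policies that probe the system in order to learn.
The input matrix is known and has full row rank, and the inputs are not penalized.
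When the Gram matrix of the data exceeds an explicit level, we solve this dual control problem exactly: the least-squares self-tuning regulator is Bayes optimal for every dimension, horizon and initial state.
With less data, the answer depends on a scalar $\theta$, the trace of the noise covariance times the inverse Gram matrix.
For $\theta<1$, an explicit recursion gives the optimal cost up to explicit error terms, and the same regulator attains it.
For data of length proportional to the dimension, the relative error in the regret vanishes as the dimension and the horizon grow, in any ratio.
For $\theta>1$, a convergent data spectrum, and subexponential horizons of at least twice the dimension, the optimal cost is exponential in the dimension.
We determine it up to a factor $1+o(1)$, together with asymptotically optimal probing, which can now be strictly beneficial.
The lower bounds of the last two regimes hold for any input matrix, known or not.
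\end{abstract}

\end{frontmatter}

\section{Introduction}

A controller designed from noisy data works with a model that is wrong by a random amount.
Many data-driven designs enclose this error in a set and guard against its worst element~\cite{DePersisTesi,vanWaarde}.
The DUST framework of Pilipovsky and Tsiotras~\cite{DUST} brings this approach to the steering of the state mean and covariance.
It also proposes a Bayesian alternative, in which the model error is a Gaussian matrix whose covariance is read from the data.
The covariance recursion used there treats the error as independent of the current state, as do other multiplicative-noise designs~\cite{GravellSummers}.
The true error, however, is drawn only once, so each step of closed-loop operation reveals part of it.
How small the covariance can be kept with the given data, and by which controller, is then a question of \emph{dual control}.

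In dual control, the input both regulates the system and determines what is learned about it~\cite{Feldbaum,BarShalomTse}.
The Bellman equation for Gaussian parameters has long been known~\cite{AW71}, but its state includes the whole posterior, and the usual course is to approximate it~\cite{Mesbah}.
An analytical solution exists for a finite-state example~\cite{Sternby}, and a scalar continuous-time problem has been treated through a partial differential equation~\cite{Carruth}.
See~\cite{WangLi,WangJu} for recent studies of a linear-Gaussian dual control problem.
Exact solutions have also been found for minimax criteria with adversarial disturbances~\cite{Rantzer,Ho}.

For stochastic disturbances, the main optimality results concern long horizons $N$.
The regret of the self-tuning regulator of {\AA}str\"om and Wittenmark~\cite{AW73} grows like $\log N$~\cite{Guo}, which matches the Bayesian lower bound of Lai~\cite{Lai} to first order in fixed dimension.
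Optimal regret orders are known for the linear-quadratic regulator~\cite{Cassel,SimchowitzFoster}.
Without offline data, the initial transient can be exponential in the dimension~\cite{ChenHazan}.
These results do not identify the optimal policy for a given horizon.
Nor do they give the optimal cost when the data length, the horizon and the dimension are comparable, a regime that was recently solved for Gaussian linear bandits~\cite{Singhvi}.

In this work, we answer both questions for minimum-variance control of a fully actuated system with a known input matrix.
This class is narrower than that of~\cite{DUST}, but the inputs still affect the future uncertainty, and we optimize over all causal policies.
Section~\ref{sec:PS} reduces the problem to the control of one scalar and one matrix.
Section~\ref{sec:exact} solves it exactly when the data are rich enough.
Sections~\ref{sec:below} and~\ref{sec:above} treat the two sides of a sharp threshold in the amount of data, and Section~\ref{sec:example} gives an example.

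\subsection*{Contributions}

For the class just described, our contributions are the following.
\begin{enumerate}
\item[1.] Under an explicit condition on the data, the self-tuning regulator is exactly Bayes optimal for every dimension and horizon (Theorem~\ref{thm:exact}).
It is exactly minimax if the offline states and inputs are prescribed (Corollary~\ref{cor:minimax}).
We are not aware of an earlier exact solution of this Bellman equation for arbitrary horizons.

\item[2.] Below the threshold, we bound the covariance of every policy from below by an explicit learning curve, which the regulator attains up to an explicit error (Theorem~\ref{thm:below}).
The proof shows that the geometric means of the innovation variances satisfy convex constraints, whatever the policy.

\item[3.] Above the threshold, we find the optimal cost and the optimal probing in the high-dimensional limit, for convergent data spectra and $2n\le N\le e^{o(n)}$, where $n$ is the state dimension (Theorem~\ref{thm:above}).
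\end{enumerate}

\subsection*{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $M^\dagger$ for the pseudoinverse, and $\|z\|_P^2\triangleq z^\intercal Pz$.
The $\ell$th elementary symmetric polynomial of a list of numbers, or of the eigenvalues of a matrix, is $e_\ell(\cdot)$.
Thus $\det(I+zP)=\sum_\ell e_\ell(P)z^\ell$.
Expectation conditional on $\F_k$ is $\E_k$, and $o_p(1)$ denotes a term that tends to zero in probability.

\section{Problem Formulation}\label{sec:PS}

\subsection{Problem Statement}

Consider the system
\begin{equation}\label{eq:dyn}
x_{k+1}=Ax_k+Bu_k+\xi_k,
\end{equation}
with $x_k\in\Re^n$, $u_k\in\Re^m$, a given initial state $x_0$, and i.i.d.\ noise $\xi_k\sim\mathcal N(0,\Sx)$, $\Sx\succ0$.
The matrix $A$ is unknown.
Unless stated otherwise, \emph{$B$ is known and has rank $n$}.

We are given $T$ earlier transitions, collected as the columns of matrices $X_{0,T}$, $U_{0,T}$ and $X_{1,T}$, with $V_0\triangleq X_{0,T}X_{0,T}^\intercal\succ0$.
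They may come from one trajectory or from several, under any causal input rule.
In all cases the log-likelihood is quadratic in $A$.
Under a flat prior, the posterior is the law of
\begin{equation}\label{eq:posterior}
A=\hat A_0+\Sx^{1/2}GV_0^{-1/2},
\end{equation}
where $\hat A_0=(X_{1,T}-BU_{0,T})X_{0,T}^\dagger$ and $G$ has i.i.d.\ standard normal entries.
This is the parametric uncertainty model of~\cite{DUST}, conditioned on $B$.
Only \eqref{eq:posterior} is used below, so any prior of this form is covered.

A \emph{policy} $\pi$ chooses $u_k$ measurably with respect to $\F_k$, the $\sigma$-field generated by $x_0,\dots,x_k$ and an independent random seed.

\begin{prob}\label{prob:main}
Given a horizon $N$ and weights $Q_k\succ0$, minimize over all policies
\begin{equation}\label{eq:cost}
J_N(\pi)\triangleq\E\sum_{k=1}^{N}x_k^\intercal Q_kx_k,
\end{equation}
where the expectation is over $A$, the noise and the seed.
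\end{prob}

The optimal value is denoted by $J_N^\star$.

\subsection{Problem Reformulation}

The recursive least-squares estimate is defined by
\begin{align*}
V_{k+1}&=V_k+x_kx_k^\intercal,\\
\hat A_{k+1}&=\hat A_k+(x_{k+1}-v_k)x_k^\intercal V_{k+1}^{-1},
\end{align*}
where $v_k\triangleq\hat A_kx_k+Bu_k$ is the predicted state.
We call $v_k$ the \emph{probe}.
The \emph{self-tuning regulator} $\pst$ is the policy that never probes, namely,
\begin{equation}\label{eq:str}
u_k=-B^\dagger\hat A_kx_k.
\end{equation}
It uses neither $\Sx$ nor $Q_k$.
Define
\begin{align*}
s_k&\triangleq1+x_k^\intercal V_k^{-1}x_k, & P_k&\triangleq\Sx^{1/2}V_{k+1}^{-1}\Sx^{1/2},\\
y_k&\triangleq\Sx^{-1/2}x_{k+1}, & \eta_k&\triangleq\Sx^{-1/2}v_k.
\end{align*}
Both $s_k$ and $P_k$ are $\F_k$-measurable.
The next lemma is the standard innovation representation~\cite{AW71}.

\begin{lem}\label{lem:innov}
Under any policy,
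\begin{subequations}\label{eq:reduced}
\begin{align}
y_k&=\eta_k+\sqrt{s_k}\,g_k,\\
s_{k+1}&=1+y_k^\intercal P_ky_k,\label{eq:s}\\
P_{k+1}^{-1}&=P_k^{-1}+y_ky_k^\intercal,\label{eq:P}
\end{align}
\end{subequations}
where $g_k\sim\mathcal N(0,I_n)$ is $\F_{k+1}$-measurable and independent of $\F_k$.
\end{lem}

\begin{pf}
By Bayes' rule and induction, the law of $A$ given $\F_k$ is \eqref{eq:posterior} with $(\hat A_k,V_k)$ in place of $(\hat A_0,V_0)$.
Hence the law of $x_{k+1}$ given $\F_k$ is $\mathcal N(v_k,s_k\Sx)$.
The last two equations restate the definitions. \qedblack
\end{pf}

It follows that
\begin{equation}\label{eq:cost2}
J_N(\pi)=\sum_{k=0}^{N-1}\E\big[v_k^\intercal Q_{k+1}v_k+\tr(Q_{k+1}\Sx)\,s_k\big].
\end{equation}
Let $S_N(\pi)\triangleq\sum_{k=0}^{N-1}\E s_k$.
Whenever the covariances exist,
\begin{equation}\label{eq:floor}
\sum_{k=1}^N\Cov(x_k)\succeq S_N(\pi)\,\Sx,
\end{equation}
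with equality for $\pst$.
If $A$ were known, we would have $s_k=1$, and \eqref{eq:floor} would be the usual noise floor of covariance steering.

The trade-off is visible in \eqref{eq:reduced}.
A probe raises the mean of $s_{k+1}$, but the information it brings can lower $s_j$ at all later times.
We measure the initial uncertainty by
\begin{equation}\label{eq:theta}
\theta\triangleq\tr P_0\le\tr(\Sx V_0^{-1}).
\end{equation}

\begin{rem}\label{rem:unknownB}
Our lower bounds on $S_N(\pi)$ allow arbitrary probes, so they hold for $B$ of any rank.
They also hold when $B$ is unknown, as in~\cite{DUST}, with a flat prior on $(A,B)$ and persistently exciting data.
Indeed, revealing $B$ only enlarges the class of policies, and $(s_0,P_0)$ does not depend on $B$.
\end{rem}

\section{Exact Solution for Rich Data}\label{sec:exact}

\subsection{Curvature of the Cost of Learning}

The cost-to-go of $\pst$ is even in $y_k$, so a small probe has no first-order effect.
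The difficulty is the second-order effect, which accumulates over the remaining horizon.
The next result bounds it independently of the horizon, the dimension and the size of the state.

\begin{prop}\label{prop:curv}
Let $P\succ0$ with $\tr P\le1/25$.
Run \eqref{eq:s}--\eqref{eq:P} with $P_0=P$, $y_0=y$, and $y_k=\sqrt{s_k}\,g_k$ for $k\ge1$.
Let dots denote derivatives with respect to $y$ in a direction $d$, with $g_1,g_2,\dots$ held fixed.
Then, for all $y,d\in\Re^n$,
\begin{equation}\label{eq:curv}
\sum_{k\ge1}\E|\ddot s_k|\le30\,\|d\|_P^2.
\end{equation}
Moreover, $\E s_k$ may be differentiated twice under the expectation.
\end{prop}

\begin{pf}
See Appendix~\ref{AppA}.
\end{pf}

\subsection{Optimality of the Self-Tuning Regulator}

\begin{thm}\label{thm:exact}
Suppose that
\begin{equation}\label{eq:rich}
V_0\succeq25\,\tr(Q_j\Sx)\,Q_k^{-1},\qquad1\le k\le j\le N.
\end{equation}
Then, for every $x_0$ and every policy $\pi$,
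\begin{equation}\label{eq:gap}
J_N(\pi)\ge J_N(\pst)+\frac25\sum_{k=0}^{N-1}\E\,v_k^\intercal Q_{k+1}v_k.
\end{equation}
Hence a policy solves Problem~\ref{prob:main} if and only if, almost surely, it never probes.
\end{thm}

\begin{pf}
Take $j=k$ in \eqref{eq:rich}, invert, multiply by $\Sx$ and take the trace.
This gives $\theta\le1/25$, so $\tr P_k\le1/25$ for all $k$ under any policy.

Let $q_j=\tr(Q_{j+1}\Sx)$.
Let $W_k(s,P)$ be the expectation of $\sum_{j=k}^{N-1}q_js_j$ under $\pst$, started from $(s_k,P_k)=(s,P)$, with $W_N=0$.
Fix $k$ and $P$ with $\tr P\le1/25$.
Put $\bar q=\max_{k\le j<N}q_j$ and
\[
\Psi(y)=W_{k+1}\big(1+y^\intercal Py,\ (P^{-1}+yy^\intercal)^{-1}\big).
\]
By Proposition~\ref{prop:curv}, the even function $f(y)=\Psi(y)+15\bar q\|y\|_P^2$ is convex.
For $g\sim\mathcal N(0,I_n)$, evenness gives $\E f(\sqrt sg+\eta)=\E f(\sqrt sg-\eta)$.
By convexity, both are at least $\E f(\sqrt sg)$.
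Therefore
\[
\E\Psi(\eta+\sqrt sg)\ge\E\Psi(\sqrt sg)-15\bar q\|\eta\|_P^2.
\]
Now $W_k(s,P)=q_ks+\E\Psi(\sqrt sg)$.
Also, \eqref{eq:rich} gives $25\bar q\|\eta_k\|_{P_k}^2\le v_k^\intercal Q_{k+1}v_k$.
Hence, under any policy,
\begin{multline*}
W_k(s_k,P_k)+\tfrac25v_k^\intercal Q_{k+1}v_k\\
\le v_k^\intercal Q_{k+1}v_k+q_ks_k+\E_kW_{k+1}(s_{k+1},P_{k+1}).
\end{multline*}
All terms are nonnegative.
Iterating and using \eqref{eq:cost2} yields \eqref{eq:gap}. \qedblack
\end{pf}

For constant or discounted weights, \eqref{eq:rich} does not involve $N$.
For $Q_k=I$ and $\Sx=\sigma^2I$, it reads $\sigma_{\min}(X_{0,T})\ge5\sigma\sqrt n$.

The theorem has a counterpart that needs no prior.

\begin{cor}\label{cor:minimax}
Suppose that the $T$ offline transitions start from prescribed states with prescribed inputs, and that \eqref{eq:rich} holds.
Let $J_N(A,\pi)$ be the cost for a fixed $A$, averaged over the offline and online noise.
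Then $J_N(A,\pst)$ does not depend on $A$, and $\pst$ minimizes $\sup_{A\in\Re^{n\times n}}J_N(A,\pi)$ over all policies, which may use the data.
\end{cor}

\begin{pf}
Let $\tilde A_k=A-\hat A_k$.
Under $\pst$, we have $x_{k+1}=\tilde A_kx_k+\xi_k$ and $\tilde A_{k+1}=\tilde A_k-x_{k+1}x_k^\intercal V_{k+1}^{-1}$.
For every $A$, the law of $\tilde A_0$ is that of $\Sx^{1/2}GV_0^{-1/2}$.
So $J_N(A,\pst)$ equals the Bayes cost of $\pst$, which we denote by $j(V_0)$.

Under the prior $A=\lambda^{-1/2}\Sx^{1/2}G$, the posterior has the form \eqref{eq:posterior} with $V_0+\lambda I$.
Theorem~\ref{thm:exact} gives $\sup_AJ_N(A,\pi)\ge j(V_0+\lambda I)$ for every $\pi$.
Let $\lambda\downarrow0$ and apply Fatou's lemma in \eqref{eq:reduced}. \qedblack
\end{pf}

Terminal moment constraints can be added at no extra cost, provided the target covariance is not too small.

\begin{cor}\label{cor:steer}
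Assume \eqref{eq:rich}, and let $\varsigma$ be the value of $\E s_N$ under $\pst$, so that $\varsigma\le\theta^Ns_0+(1-\theta)^{-1}$.
Let $\Sigma_f\succeq\varsigma\Sx$.
Among all policies with $\E x_{N+1}=\mu_f$ and $\Cov(x_{N+1})=\Sigma_f$, the cost $J_N$ is minimized by using \eqref{eq:str} for $k<N$, followed by an independent probe $v_N\sim\mathcal N(\mu_f,\Sigma_f-\varsigma\Sx)$.
\end{cor}

\begin{pf}
Under $\pst$, $\E s_{k+1}\le1+\theta\,\E s_k$.
The policy is feasible by Lemma~\ref{lem:innov}, and it attains the unconstrained minimum. \qedblack
\end{pf}

\section{The Learning Curve Below the Threshold}\label{sec:below}

We now drop \eqref{eq:rich} and assume only that $\theta<1$.
Let
\[
b\triangleq\max\{s_0,\,(1-\theta)^{-1}\},\qquad\nu\triangleq\min\{n,N\}.
\]
Note that $1+\theta b\le b$.

\subsection{The Learning Curve}

Starting from $\bar s_0=b$ and the polynomial $\chi_0(z)=\det(I+zP_0)$, define
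\begin{subequations}\label{eq:curve}
\begin{align}
\bar\theta_k&=\chi_k'(0)/\chi_k(0),\\
\bar s_{k+1}&=1+\bar\theta_k\bar s_k,\\
\chi_{k+1}&=\chi_k+\bar s_k\chi_k'.
\end{align}
\end{subequations}
The last line is the effect of an isotropic rank-one update on an expected characteristic polynomial, as used by Marcus, Spielman and Srivastava~\cite{MSS}.
Set
\[
\bar S_N\triangleq s_0+\sum_{k=1}^{N-1}\bar s_k.
\]
Given $\chi_0$, computing $\bar S_N$ takes $O(nN)$ arithmetic operations.

\begin{lem}\label{lem:curve}
The sequence $\bar s_k$ is nonincreasing, and
\begin{equation}\label{eq:curvebounds}
\frac{n^2}{\tr P_0^{-1}+nbk}\le\bar\theta_k\le\frac{n\theta}{n+k\theta}.
\end{equation}
\end{lem}

\begin{pf}
See Appendix~\ref{AppB}.
\end{pf}

If the model error were redrawn at every step, $\bar\theta_k$ would stay equal to $\theta$.
The value $\theta=1$ would then be the uncertainty threshold of~\cite{Athans}.
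Here $\bar\theta_k$ decays because the controller learns.

\subsection{Convex Constraints on Every Policy}

For a positive sequence $a=(a_0,\dots,a_{N-1})$ and $0\le k<N$, define
\begin{align*}
Z_k(a)&\triangleq\sum_{\ell\ge0}\ell!\,e_\ell(P_0)\,e_\ell(a_0,\dots,a_{k-1}),\\
F_k(a)&\triangleq\log Z_k(a)-\sum_{j=1}^k\log a_j.
\end{align*}
Expanding \eqref{eq:curve} gives $Z_k(\bar s)=\chi_k(0)=\bar s_1\cdots\bar s_k$, so $F_k(\bar s)=0$.
Since $Z_k$ has nonnegative coefficients, $F_k$ is convex in the variables $\log a_j$.
Also, $(\ell+1)e_{\ell+1}(P_0)\le\theta e_\ell(P_0)$, which implies
\begin{equation}\label{eq:delete}
Z_k(a)\le(1+\theta a_j)\,Z_k(a)\big|_{a_j=0},\qquad j<k.
\end{equation}

The next lemma replaces an arbitrary policy by a deterministic sequence.

\begin{lem}\label{lem:geo}
Let $\pi$ be any policy with $S_N(\pi)<\infty$, and let $\tilde s_j=\exp(\E\log s_j)$.
Then $F_k(\tilde s)\le\log(4\nu)$ for all $k<N$.
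\end{lem}

\begin{pf}
Work in an eigenbasis of $P_0$, with eigenvalues $p_i$.
Let $H$ have columns $y_j/\sqrt{s_j}$, $j<k$.
The matrix determinant lemma and the Cauchy--Binet formula give
\begin{align}
\prod_{j=1}^ks_j&=\det\Big(I+P_0\sum_{j<k}y_jy_j^\intercal\Big)\nonumber\\
&=\sum_{|\mathcal R|=|\mathcal C|}(\det H_{\mathcal R,\mathcal C})^2\prod_{i\in\mathcal R}p_i\prod_{j\in\mathcal C}s_j,\label{eq:CB}
\end{align}
where $\mathcal R$ and $\mathcal C$ range over sets of rows and columns.

Fix a minor of size $\ell\ge1$.
Its square is the product of the squared distances from each column to the span of the earlier columns.
Given the past, each column is a shifted standard Gaussian vector.
The squared distances are therefore conditionally noncentral chi-square, with $\ell,\ell-1,\dots,1$ degrees of freedom.
Each is stochastically larger than its central counterpart.

A central chi-square variable with $i$ degrees of freedom has mean logarithm $\log2+\psi(i/2)$, where $\psi$ is the digamma function.
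This exceeds $-\log4$ for $i=1$.
It exceeds $\log(i-1)$ for $i\ge2$, since $\psi(x)>\log(x-1/2)$.
Thus
\[
\E\log(\det H_{\mathcal R,\mathcal C})^2\ge\log\frac{(\ell-1)!}{4}\ge\log\frac{\ell!}{4\nu}.
\]
Apply Jensen's inequality, in the form $\E\log\sum e^{X_\alpha}\ge\log\sum e^{\E X_\alpha}$, to \eqref{eq:CB}.
This gives $\sum_{j=1}^k\log\tilde s_j\ge\log(Z_k(\tilde s)/4\nu)$. \qedblack
\end{pf}

The following comparison is a variant of the Abel summation argument for weak majorization~\cite{MOA}.

\begin{lem}\label{lem:compare}
Let $a$ and $\tilde a$ be positive sequences with $a_0=\tilde a_0=b$, and let $a$ be nonincreasing.
Suppose that $\Delta\ge0$ and $F_k(\tilde a)\le F_k(a)+\Delta$ for all $k<N$.
Then $\sum_ja_j\le\sum_j\tilde a_j+b^2\Delta$.
\end{lem}

\begin{pf}
See Appendix~\ref{AppB}.
\end{pf}

\subsection{The Optimal Cost}

\begin{thm}\label{thm:below}
Suppose that $\theta<1$.
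For all $n$ and $N$, every policy satisfies
\begin{equation}\label{eq:lower}
S_N(\pi)\ge\bar S_N-b^2\log(4b\nu).
\end{equation}
Moreover, with $C$ depending only on $b$,
\begin{equation}\label{eq:upper}
S_N(\pst)\le\bar S_N+C\big(\sqrt{\nu\log2N}+\log2N\big).
\end{equation}
\end{thm}

\begin{pf}
We may assume that $S_N(\pi)<\infty$.
Let $\tilde a$ be the sequence $\tilde s$ of Lemma~\ref{lem:geo} with its first entry replaced by $b$.
By \eqref{eq:delete}, $F_k(\tilde a)\le\log(4b\nu)$.
Apply Lemma~\ref{lem:compare} with $a=\bar s$, and use $\tilde s_j\le\E s_j$.
This proves \eqref{eq:lower}.
For \eqref{eq:upper}, see Appendix~\ref{AppC}. \qedblack
\end{pf}

By \eqref{eq:floor}, the theorem compares covariances in the semidefinite order, so it applies to all constant weights at once.
Its error terms are small even relative to the regret.

\begin{cor}\label{cor:regret}
Let $Q_k=Q$, $q=\tr(Q\Sx)$ and $N\ge2$.
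If $\theta<1$ and $\tr P_0^{-1}\le\kappa n^2$, then both $J_N^\star-qN$ and $J_N(\pst)-qN$ equal
\[
q\,(\bar S_N-N)\Big(1+O\big(\sqrt{\nu^{-1}\log2\nu}\big)\Big),
\]
where the constant depends only on $b$ and $\kappa$.
\end{cor}

\begin{pf}
By \eqref{eq:cost2}, $J_N(\pi)\ge qS_N(\pi)$, with equality for $\pst$.
By \eqref{eq:curvebounds},
\[
\bar S_N-N\ge\sum_{k=0}^{N-2}\bar\theta_k\ge\frac nb\log\Big(1+\frac{b(N-1)}{\kappa n}\Big).
\]
Divide the errors in Theorem~\ref{thm:below} by this bound.
For $N\le n$, the bound is of order $N$.
For $N>n$, use $\log2N\le3\log(2n)\log(1+N/n)$. \qedblack
\end{pf}

\section{Optimal Probing Above the Threshold}\label{sec:above}

For $\theta>1$, the state grows until enough of the model has been learned.
The size of this transient is governed by
\begin{equation}\label{eq:Phi}
\Phi(P)\triangleq\sum_{\ell=0}^n\ell!\,e_\ell(P)=\int_0^\infty e^{-z}\det(I+zP)\,\mathrm dz.
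\end{equation}
The function $\Phi$ is increasing in the semidefinite order.

\subsection{Finite-Sample Bounds}

\begin{prop}\label{prop:Phi}
Let $\theta$ be arbitrary and $N-k>n$.
Under any policy,
\begin{equation}\label{eq:Philow}
\sum_{j=k}^{N-1}\E s_j\ge\E[s_k\Phi(P_k)].
\end{equation}
If the policy does not probe from time $k$ on, then
\begin{equation}\label{eq:Phiup}
\sum_{j=k}^{N-1}\E s_j\le\E[s_k\Phi(P_k)]+\sum_{j=k}^{N-2}\E\Phi(P_j).
\end{equation}
Moreover, $e^\Lambda\le\Phi(P_0)\le3(n+1)^{3/2}e^\Lambda$, where
\[
\Lambda\triangleq\max_{z\ge0}\big\{\log\det(I+zP_0)-z\big\}.
\]
\end{prop}

\begin{pf}
See Appendix~\ref{AppD}.
\end{pf}

For $N>n$, both $\inf_\pi S_N(\pi)$ and $S_N(\pst)$ therefore lie between $s_0\Phi(P_0)$ and $(s_0+N)\Phi(P_0)$.
By concavity, $\Lambda>0$ if and only if $\theta>1$.
This identifies the exponent of a transient of the kind found in~\cite{ChenHazan}, as a function of the offline data.

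\subsection{The Optimal Policy in High Dimension}

We now find the remaining factor.
Consider a sequence of problems with $n\to\infty$.

\begin{assum}\label{as:hd}
The number $s_0$ is fixed, the weights $Q_k=Q$ are constant in time, and $2n\le N\le e^{o(n)}$.
The empirical eigenvalue distribution of $nP_0$ converges weakly to a law $\varrho$, and $\|nP_0\|\to p_+\triangleq\max\mathrm{supp}\,\varrho<\infty$.
The limit $\theta_\infty\triangleq\int p\,\varrho(\mathrm dp)$ of $\theta$ exceeds one.
\end{assum}

Let $M(\zeta)\triangleq\int p(1+\zeta p)^{-1}\varrho(\mathrm dp)$.
Let $\zeta_\star>0$ be the solution of $M(\zeta_\star)=1$, and put $\delta\triangleq(1+\zeta_\star p_+)^{-1}$.
A \emph{schedule} is a finitely supported sequence $t=(t_0,t_1,\dots)$ of nonnegative numbers.
For a schedule, define $a_0=s_0$,
\begin{equation}\label{eq:Gamma}
\begin{aligned}
a_{j+1}&=1+\theta_\infty a_j+t_j,\\
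\Gamma(t)&\triangleq s_0\prod_{j\ge0}\Big(1+\frac{1+\delta t_j}{a_j}\Big).
\end{aligned}
\end{equation}
The product converges because $a_j\ge\theta_\infty^j$.
Let $\pi^t$ be the policy that chooses $\eta_j$ along a top eigenvector of $P_j$, with $\eta_j^\intercal P_j\eta_j=t_j$.
It probes the direction about which least is known, and $\pi^0=\pst$.

\begin{thm}\label{thm:above}
Under Assumption~\ref{as:hd}, for every schedule $t$,
\begin{align*}
\frac{J_N(\pi^t)}{\tr(Q\Sx)\,\Phi(P_0)}&\to\Gamma(t),\\
\frac{J_N^\star}{\tr(Q\Sx)\,\Phi(P_0)}&\to\inf_t\Gamma(t).
\end{align*}
Moreover,
\[
\frac1n\log\Phi(P_0)\to\int\log(1+\zeta_\star p)\,\varrho(\mathrm dp)-\zeta_\star>0.
\]
\end{thm}

\begin{pf}
See Appendix~\ref{AppD}.
\end{pf}

Thus, to any prescribed relative accuracy and for large $n$, it is optimal to probe a bounded number of times and then to self-tune.
The best schedule is found by convex optimization.
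Indeed, the $j$th factor in \eqref{eq:Gamma} equals
\[
(1-\delta\theta_\infty)+\frac{1-\delta}{a_j}+\delta\,\frac{a_{j+1}}{a_j},
\]
and $\delta\theta_\infty\le M(\zeta_\star)=1$.
So $\log\Gamma$ and the constraints $a_{j+1}\ge1+\theta_\infty a_j$ are convex in the variables $\log a_j$.

\section{Illustrative Example}\label{sec:example}

Suppose that the offline transitions start from independent $\mathcal N(0,\Sx)$ states, so that the data are excited at the noise level.
Take $x_0=0$ and $Q_k=\Sx^{-1}$, and let $T/n\to\alpha>1$.
Then $P_0^{-1}$ is a standard Wishart matrix.
By the Marchenko--Pastur and Bai--Yin theorems~\cite{BaiSilverstein}, the spectrum of $nP_0$ and its upper edge converge almost surely, with
\[
\frac1{M(\zeta)}=\zeta+\frac{\alpha}{1+M(\zeta)},\qquad p_+=(\sqrt\alpha-1)^{-2}.
\]
In particular, $\theta\to1/(\alpha-1)$, so the threshold is at $T=2n$.

If $\alpha>36$, then \eqref{eq:rich} holds for large $n$, and $\pst$ is exactly optimal for every horizon.
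If $\alpha>2$, then Corollary~\ref{cor:regret} applies, and the regret of $\pst$ is asymptotically optimal as $n,N\to\infty$.

If $1<\alpha<2$ and $2n\le N\le e^{o(n)}$, then Theorem~\ref{thm:above} applies with $\zeta_\star=1-\alpha/2$.
For $\alpha=3/2$, we have $\theta_\infty=2$ and $\delta\approx0.168$.
Without probing, $a=(1,3,7,15,\dots)$ and $\Gamma\approx3.46$.
With the single probe $t_0=1$, $a=(1,4,9,19,\dots)$ and $\Gamma\approx3.33$.
The self-tuning regulator is therefore suboptimal by a fixed factor, and Theorem~\ref{thm:exact} does not hold without a condition on the data.

Condition \eqref{eq:rich} is also easy to check in low dimension.
The example system of~\cite{DUST} has $B=I_2$ and $\Sx=0.01I_2$.
With $Q_k=I_2$ and the input penalty removed, the condition reads $\lambda_{\min}(X_{0,T}X_{0,T}^\intercal)\ge1/2$.

\section{Discussion and Open Problems}

The robust programs of~\cite{DUST} may be infeasible, and this may reflect either the design method or a lack of data.
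By Remark~\ref{rem:unknownB}, the bounds \eqref{eq:floor}, \eqref{eq:lower} and \eqref{eq:Philow} give a limit on the posterior-averaged covariance along the trajectory that is due to the data alone.
It applies to every controller and every input matrix.

Our optimality results are more restricted.
They need a known input matrix of full row rank, regulation to the origin, and no input penalty.
These assumptions make the cost-to-go independent of $\hat A_k$ and even in the state.
We have not solved the problem without them.

Several questions remain within this class.
The constant in \eqref{eq:rich} has not been optimized, and we do not know the exact set of data for which probing is useless.
At $\theta=1$, and for $N>n$, we determine the optimal cost only within a factor $1+N/s_0$.
Finally, terminal covariances not covered by Corollary~\ref{cor:steer} can be reached, if at all, only by probing, and the cheapest way to reach them is open.

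\section{Conclusion}

We have studied Bayesian minimum-variance control from offline data, over all causal policies, for fully actuated systems with a known input matrix.
With rich data, the self-tuning regulator is exactly optimal.
For all $\theta<1$, it follows an explicit learning curve that no policy improves upon beyond the stated errors.
For $\theta>1$, under the high-dimensional scaling of Assumption~\ref{as:hd}, an exponential transient is unavoidable, and a scalar convex program gives the optimal probing.

\appendix

\section*{Appendices}

\section{Proof of Proposition~\ref{prop:curv}}\label{AppA}

We first show that the fluctuations of the innovation variance are summable, because the noise itself excites the system.

\begin{lem}\label{lem:sum}
Let $g_0,g_1,\dots$ be i.i.d.\ $\mathcal N(0,I_n)$.
Let $R_k\succ0$ be a function of $g_0,\dots,g_{k-1}$, with $R_{k+1}^{-1}\succeq R_k^{-1}+g_kg_k^\intercal$ and $\tr R_0\le\vartheta$.
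\begin{enumerate}
\item[i)] $\sum_k\E\,\tr R_k^2\le\vartheta(1+3\vartheta)$.
\item[ii)] If $\vartheta=1/25$, $a_0=1$ and $a_{k+1}=1+a_kg_k^\intercal R_kg_k$, then $\E\sup_ka_k\le1.38$.
\end{enumerate}
\end{lem}

\begin{pf}
Let $\tau_k=\tr R_k^2$, which is nonincreasing.
In an eigenbasis of $R_k$, with eigenvalues $p_i$,
\[
\E_k[\tr R_k-\tr R_{k+1}]\ge\sum_ip_i^2\,\E_k\frac{g_{k,i}^2}{1+g_k^\intercal R_kg_k}.
\]
Under the probability weighted by $g_{k,i}^2$, the denominator has mean $1+\tr R_k+2p_i\le1+3\vartheta$.
By Jensen's inequality, the right-hand side is at least $\tau_k/(1+3\vartheta)$.
Summing over $k$ proves i).

For ii), it suffices to consider a finite range of $k$.
Let $L^2=\sum_k\E a_k^2\tau_k$.
Since $\E_k(g_k^\intercal R_kg_k)^2\le3\vartheta^2$ and $\tau_{k+1}\le\tau_k$, Minkowski's inequality gives
\[
L\le\sqrt{\vartheta(1+3\vartheta)}+\sqrt3\,\vartheta L.
\]
Hence $L\le0.228$.
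Let $\epsilon_k=g_k^\intercal R_kg_k-\tr R_k$, so that $\E_k\epsilon_k^2=2\tau_k$.
From $a_{k+1}\le1+\vartheta a_k+|a_k\epsilon_k|$, we obtain
\[
(1-\vartheta)\sup_ka_k\le1+\Big(\sum_ka_k^2\epsilon_k^2\Big)^{1/2}.
\]
Thus $\E\sup_ka_k\le(1+\sqrt2L)/0.96\le1.38$. \qedblack
\end{pf}

We now prove the proposition, normalizing $\|d\|_P=1$.
Since $P_k\preceq P$ and $s_k\ge1$, each $s_k$ and its first two derivatives are bounded by polynomials in the $\|g_j\|$, locally uniformly in $y$.
This justifies differentiation under the expectation.
It also makes the sums below finite once $k$ is restricted to a finite range, as we may assume.

For $k\ge1$, define $r_k=\sqrt{s_k}$, $w_k=P_ky_k$, and
\begin{align*}
\bar P_k&=\Big(P^{-1}+\sum_{j=1}^{k-1}y_jy_j^\intercal\Big)^{-1},\\
\omega_k&=\frac{\det P_k}{\det\bar P_k}=\frac1{1+y^\intercal\bar P_ky}=1-y^\intercal P_ky.
\end{align*}
Thus $\bar P_k$ omits the observation $y$.
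We have $P_k\preceq\bar P_k\preceq P$, and $\omega_k\in(0,1]$ is nondecreasing.
Put $\gamma_k=g_k^\intercal P_kg_k$ and $\bar\gamma_k=g_k^\intercal\bar P_kg_k$.
For $1\le j<k$, put $\kappa_{jk}=(g_j^\intercal w_k)^2$.
Finally, let $\beta_k=d^\intercal w_k$ and $c_k=y^\intercal w_k$.

\emph{Step 1: three telescoping bounds.}
We claim that
\begin{subequations}\label{eq:three}
\begin{align}
\E_j\sum_{k>j}\kappa_{jk}&\le0.0552,\label{eq:threea}\\
\E\sum_k\omega_k\beta_k^2&\le1.38,\label{eq:threeb}\\
\E\sum_kc_k^2&\le1.44.\label{eq:threec}
\end{align}
\end{subequations}
All three use the identity $w_kw_k^\intercal=s_{k+1}(P_k-P_{k+1})$.

Since $g_j^\intercal P_{j+1}g_j=\gamma_j/s_{j+1}$, the identity gives
\[
\sum_{k>j}\kappa_{jk}\le\gamma_j\sup_{k>j}\frac{s_k}{s_{j+1}}.
\]
The ratio $s_k/s_{j+1}$ is at most the solution of $a'_{k+1}=1+\gamma_ka'_k$ with $a'_{j+1}=1$.
Apply Lemma~\ref{lem:sum} conditionally on $\F_{j+1}$, and then use $\E_j\gamma_j\le0.04$.
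This proves \eqref{eq:threea}.

Next, $\omega_1s_1=1$, and
\[
\omega_{k+1}s_{k+1}=\frac{\det P_k}{\det\bar P_{k+1}}=\omega_k+\bar\gamma_k\,\omega_ks_k.
\]
Let $a_1=1$, $a_{k+1}=1+\bar\gamma_ka_k$, and $\Pi_k=\prod_{j=1}^{k-1}\bar\gamma_j$.
By induction,
\[
\omega_ks_k\le a_k,\qquad\omega_ks_k\le\omega_ka_k+\Pi_k.
\]
Consequently,
\begin{align*}
\omega_k\beta_k^2&\le a_{k+1}\,d^\intercal(P_k-P_{k+1})d,\\
c_k^2&=s_{k+1}(\omega_{k+1}-\omega_k)\\
&\le a_{k+1}(\omega_{k+1}-\omega_k)+\Pi_{k+1}.
\end{align*}
Lemma~\ref{lem:sum}, applied to $\bar P_k$, gives $\E\sup_ka_k\le1.38$.
Also, $\sum_{k\ge1}\E\Pi_{k+1}\le1/24$.
Summing proves \eqref{eq:threeb} and \eqref{eq:threec}.

\emph{Step 2: first derivatives.}
For $k\ge1$, let $\mathcal V_k=P_k^{-1}$ and
\[
z_k=\sum_{j=1}^{k-1}\dot r_j(g_j^\intercal w_k)\,y_j.
\]
Then $\dot{\mathcal V}_kw_k=c_kd+\beta_ky+2z_k$.
The matrix with entries $y_i^\intercal\bar P_ky_j$, $1\le i,j<k$, is at most the identity, so
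\begin{equation}\label{eq:z}
\|z_k\|_{\bar P_k}^2\le\sum_{j=1}^{k-1}\kappa_{jk}\dot r_j^2.
\end{equation}
Differentiating $r_{k+1}^2=1+y_k^\intercal\mathcal V_k^{-1}y_k$ gives
\[
r_{k+1}\dot r_{k+1}=y_k^\intercal P_k(\dot r_kg_k-c_kd-z_k).
\]
Since $\|y_k\|_{P_k}\le r_{k+1}$, it follows that
\[
|\dot r_{k+1}|\le\sqrt{\bar\gamma_k}\,|\dot r_k|+|c_k|+\|z_k\|_{\bar P_k}.
\]
Also, $|\dot r_1|\le1$.
Let $\rho^2=\sum_k\E\dot r_k^2$, and note that $\dot r_k$ is $\F_k$-measurable.
In the norm $(\sum_k\E(\cdot)^2)^{1/2}$, the three terms on the right are at most $0.2\rho$, $1.2$ and $0.24\rho$, by \eqref{eq:three} and \eqref{eq:z}.
Hence $\rho^2\le1+(1.2+0.44\rho)^2$, which implies $\rho\le2.6$.
For $h_k=\dot r_kg_k-c_kd-2z_k$, the same bounds give
\begin{equation}\label{eq:h}
\sum_k\E\|h_k\|_{\bar P_k}^2\le(1.2+0.68\rho)^2\le9.
\end{equation}

\emph{Step 3: second derivatives.}
Differentiating once more,
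\[
\ddot s_{k+1}=2\ddot y_k^\intercal w_k-w_k^\intercal\ddot{\mathcal V}_kw_k+2\|\dot y_k-\dot{\mathcal V}_kw_k\|_{P_k}^2.
\]
Here $2\ddot y_k^\intercal w_k=\gamma_k(\ddot s_k-2\dot r_k^2)$ and $\ddot{\mathcal V}_k=2dd^\intercal+\sum_{j=1}^{k-1}\ddot s_jg_jg_j^\intercal$.
Therefore
\begin{equation}\label{eq:sdd}
\ddot s_{k+1}=\gamma_k\ddot s_k-\sum_{j=1}^{k-1}\kappa_{jk}\ddot s_j-2\gamma_k\dot r_k^2+2E_k,
\end{equation}
where $E_k=\|h_k-\beta_ky\|_{P_k}^2-\beta_k^2$.
Substituting $P_k=\bar P_k-\omega_k\bar P_kyy^\intercal\bar P_k$ gives
\[
E_k=\|h_k\|_{\bar P_k}^2-\omega_k(y^\intercal\bar P_kh_k+\beta_k)^2.
\]
By the Cauchy--Schwarz inequality, $\omega_k(y^\intercal\bar P_kh_k)^2\le\|h_k\|_{\bar P_k}^2$.
Hence
\[
|E_k|\le\|h_k\|_{\bar P_k}^2+2\omega_k\beta_k^2.
\]
Let $D=\sum_k\E|\ddot s_k|$, and note that $\ddot s_1=2$.
Summing \eqref{eq:sdd} and using \eqref{eq:three} and \eqref{eq:h},
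\[
D\le2+0.0952\,D+0.08\cdot2.6^2+2(9+2.76).
\]
Thus $D\le30$. \qedblack

\section{Proofs of Lemmas~\ref{lem:curve} and~\ref{lem:compare}}\label{AppB}

\emph{Proof of Lemma~\ref{lem:curve}.}
For $s>0$, we have $\chi+s\chi'=se^{-z/s}(e^{z/s}\chi)'$.
By Rolle's theorem and induction, $\chi_k$ has $n$ negative roots $-\lambda_{k,i}$, counted with multiplicity.
Then $\bar\theta_k=\sum_i\lambda_{k,i}^{-1}$, and \eqref{eq:curve} gives
\[
\bar\theta_{k+1}=\bar\theta_k-\frac{\bar s_k}{\bar s_{k+1}}\sum_i\lambda_{k,i}^{-2}.
\]
So $\bar\theta_k$ decreases.
Since $\bar s_1\le\bar s_0$, induction shows that $\bar s_k$ is nonincreasing.
It follows that $\bar\theta_{k+1}\le\bar\theta_k-\bar\theta_k^2/n$.
Hence $1/\bar\theta_{k+1}\ge1/\bar\theta_k+1/n$, which is the upper bound in \eqref{eq:curvebounds}.

The two leading coefficients of $\chi_k$ show that $\sum_i\lambda_{k,i}=\tr P_0^{-1}+n\sum_{j<k}\bar s_j$.
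The lower bound follows from $\bar\theta_k\sum_i\lambda_{k,i}\ge n^2$. \qedblack

\emph{Proof of Lemma~\ref{lem:compare}.}
For $1\le j\le k$, let $\omega_{jk}=-\partial F_k(a)/\partial\log a_j$.
Then $\omega_{kk}=1$.
Since $Z_k$ is affine in each variable,
\[
\omega_{jk}=\frac{Z_k(a)|_{a_j=0}}{Z_k(a)},\qquad j<k.
\]
The function $Z_k$ is symmetric and increasing, and $a$ is nonincreasing.
Hence $\omega_{jk}$ is nondecreasing in $j$.
By \eqref{eq:delete}, $\omega_{1k}\ge1/b$.

Let $d_j=\log(\tilde a_j/a_j)$ and $D_k=\sum_{j=1}^kd_j$.
Convexity of $F_k$ and Abel summation give
\[
-\Delta\le\sum_{j=1}^k\omega_{jk}d_j=D_k-\sum_{j=1}^{k-1}(\omega_{j+1,k}-\omega_{jk})D_j.
\]
The weights in the last sum are nonnegative, with total at most $1-1/b$.
By induction, $D_k\ge-b\Delta$ for all $k$.
With $a_N\triangleq0$, we conclude that
\begin{align*}
\sum_{j=1}^{N-1}(\tilde a_j-a_j)&\ge\sum_{j=1}^{N-1}a_jd_j\\
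&=\sum_{j=1}^{N-1}(a_j-a_{j+1})D_j\ge-b^2\Delta.
\end{align*}
\qedblack

\section{Proof of the Upper Bound in Theorem~\ref{thm:below}}\label{AppC}

We work under $\pst$, and $C$ denotes constants that depend only on $b$.
Let $\theta_k=\tr P_k$, $\gamma_k=g_k^\intercal P_kg_k$ and $\epsilon_k=\gamma_k-\theta_k$.
Then $\E_k\epsilon_k=0$, and $\sum_k\E\epsilon_k^2\le8$ by Lemma~\ref{lem:sum}.
Define the random sequence
\[
a_0=b,\qquad a_{k+1}=1+\theta_ka_k.
\]
It is nonincreasing and takes values in $[1,b]$, because $\theta_k$ is nonincreasing.
We show that $a$ is close to $s$, and then apply Lemma~\ref{lem:compare} to $a$.

\emph{Step 1: comparison of $s$ with $a$.}
The difference $d_k=s_k-a_k$ satisfies $|d_0|\le b$ and
\begin{equation}\label{eq:d}
d_{k+1}=\gamma_kd_k+a_k\epsilon_k=\theta_kd_k+s_k\epsilon_k.
\end{equation}
Let $\phi(x)=\sqrt{1+x^2}-1$.
Since $\phi''\le1$ and $(\phi')^2\le2\phi$,
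\[
\phi(x+h)\le(1+1/b)\phi(x)+bh^2.
\]
Also, $\phi(\gamma x)\le\gamma\phi(x)+(\gamma-1)_+$ for $\gamma\ge0$, and $(\gamma_k-1)_+\le(\epsilon_k-1/b)_+\le b\epsilon_k^2$.
The first form of \eqref{eq:d} and $\theta_k\le1-1/b$ now give
\[
\E\phi(d_{k+1})\le(1-b^{-2})\E\phi(d_k)+3b^3\E\epsilon_k^2.
\]
Hence $\sum_k\E\phi(d_k)\le C$.
Since $|d_k|\le bs_k$, we have $d_k^2/s_k\le\min\{d_k^2,b|d_k|\}\le C\phi(d_k)$.
Therefore
\begin{equation}\label{eq:d2}
\E\sum_kd_k^2/s_k\le C,\qquad\E\sup_k|d_k|\le C.
\end{equation}

Split the martingale $\sum_js_j\epsilon_j$ according to whether $|d_j|\le1$.
The first part is bounded in $L^2$, so Doob's inequality applies to it.
The increments of the second part have total expected absolute value at most $C\sum_j\E\phi(d_j)$.
Thus $\E\sup_k|\sum_{j\le k}s_j\epsilon_j|\le C$.
By the second form of \eqref{eq:d},
\[
\sum_{j=0}^k(1-\theta_j)d_j=d_0-d_{k+1}+\sum_{j=0}^ks_j\epsilon_j.
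\]
The sequences $1/(1-\theta_j)$ and $1/a_j$ are monotone and bounded by $b$.
Two Abel summations give
\begin{equation}\label{eq:d1}
\E\sup_k\Big|\sum_{j=1}^kd_j\Big|\le C,\qquad\E\sup_k\Big|\sum_{j=1}^k\frac{d_j}{a_j}\Big|\le C.
\end{equation}

\emph{Step 2: a lower bound on $F_k(a)$.}
For a positive sequence $\alpha$, let
\[
I_k(\alpha)=\log\det\Big(I+P_0\sum_{j<k}\alpha_jg_jg_j^\intercal\Big).
\]
By \eqref{eq:CB}, $I_k(s)=\sum_{j=1}^k\log s_j$.
The same expansion shows that $I_k$ is convex in the variables $\log\alpha_j$.
It also shows that $\E e^{I_k(\alpha)}=Z_k(\alpha)$ for deterministic $\alpha$, because the squared determinant of an $\ell\times\ell$ standard Gaussian matrix has mean $\ell!$.
Write
\begin{multline}\label{eq:split}
-F_k(a)=\sum_{j=1}^k\log\frac{a_j}{s_j}+\big[I_k(s)-I_k(a)\big]\\
+\big[I_k(a)-\log Z_k(a)\big].
\end{multline}
We bound the expected maximum of each term over $0\le k<N$.

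For the first term, $\log(a_j/s_j)\le-d_j/s_j\le-d_j/a_j+d_j^2/s_j$.
By \eqref{eq:d2} and \eqref{eq:d1}, it contributes at most $C$.

By convexity, the second term is at most $\sum_{j<k}\ell_j\log(s_j/a_j)$, where $\ell_j=y_j^\intercal P_ky_j\in[0,1]$ and $\sum_{j<k}\ell_j\le\nu$.
Moreover, $\log^2(s_j/a_j)\le d_j^2/(s_ja_j)$.
By the Cauchy--Schwarz inequality and \eqref{eq:d2}, it contributes at most $C\sqrt\nu$.

For the third term, fix an integer $L\ge1$.
Round each $a_j$ up to the grid $\{b^{i/L}:0\le i\le L\}$, and call the result $\alpha$.
Then $I_k(a)\le I_k(\alpha)$, and $Z_k(\alpha)\le b^{\nu/L}Z_k(a)$ because $Z_k$ has degree at most $\nu$.
The sequence $\alpha$ is nonincreasing, so there are at most $(N+1)^{L+1}$ possible pairs $(k,\alpha)$.
For each fixed pair, $e^{I_k(\alpha)}/Z_k(\alpha)$ has mean one.
Bound the maximum of these ratios by their sum and use Jensen's inequality.
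The third term then contributes at most
\[
(\nu/L)\log b+(L+1)\log(N+1).
\]

Choose $L=\lceil(\nu/\log2N)^{1/2}\rceil$ and let $\Delta=\max_{0\le k<N}(-F_k(a))$.
Then $\Delta\ge0$, and we have shown that
\[
\E\Delta\le C\big(\sqrt{\nu\log2N}+\log2N\big).
\]
Lemma~\ref{lem:compare}, applied on each sample path with $\tilde a=\bar s$, gives $\sum_ja_j\le\sum_j\bar s_j+b^2\Delta$.
Taking expectations and using \eqref{eq:d1} proves \eqref{eq:upper}. \qedblack

\section{Proofs of Proposition~\ref{prop:Phi} and Theorem~\ref{thm:above}}\label{AppD}

For $z\ge0$, let $R_j(z)=(P_j^{-1}+zI)^{-1}$.
The matrix determinant lemma gives
\begin{equation}\label{eq:detstep}
s_{j+1}\frac{\det(I+zP_{j+1})}{\det(I+zP_j)}=1+y_j^\intercal R_j(z)y_j.
\end{equation}

\emph{Proof of Proposition~\ref{prop:Phi}.}
Work in an eigenbasis of $P_j$, with eigenvalues $p_i$, and let $p_{-i}$ omit the $i$th one.
Clearing the denominator in \eqref{eq:detstep} and comparing coefficients gives
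\[
s_{j+1}e_\ell(P_{j+1})=e_\ell(P_j)+\sum_iy_{j,i}^2\,p_i\,e_\ell(p_{-i}).
\]
We have $\E_jy_{j,i}^2=s_j+\eta_{j,i}^2$.
With $f_\ell=\ell!\,e_\ell$, it follows that
\begin{equation}\label{eq:frec}
\E_j[s_{j+1}f_\ell(P_{j+1})]\ge f_\ell(P_j)+s_jf_{\ell+1}(P_j),
\end{equation}
with equality if $\eta_j=0$.
Iterating backward from $\ell=0$ gives, for $i\ge k$,
\[
\E s_i\ge\E[s_kf_{i-k}(P_k)]+\sum_{j=k}^{i-1}\E f_{i-1-j}(P_j),
\]
with equality if there is no probing from time $k$ on.
Summing over $k\le i<N$ proves \eqref{eq:Philow} and \eqref{eq:Phiup}.

Let $z_\star$ attain $\Lambda$.
Restricting the integral in \eqref{eq:Phi} to $z\ge z_\star$ gives $\Phi(P_0)\ge e^\Lambda$.
For $\ell\ge1$, we have $e_\ell(P_0)\le\ell^{-\ell}\det(I+\ell P_0)$ and $\ell!\le3\sqrt\ell\,\ell^\ell e^{-\ell}$.
Thus $f_\ell(P_0)\le3\sqrt\ell\,e^\Lambda$, which gives the upper bound. \qedblack

\emph{Proof of Theorem~\ref{thm:above}.}
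The concave functions $\zeta\mapsto n^{-1}\log\det(I+n\zeta P_0)-\zeta$ converge pointwise on $[0,\infty)$.
Their limit is strictly concave, vanishes at zero, and is maximized at $\zeta_\star$.
With Proposition~\ref{prop:Phi}, this proves the last assertion of the theorem.
It also shows that $z/n$ concentrates at $\zeta_\star$ under the probability measure
\[
\lambda_n(\mathrm dz)=\Phi(P_0)^{-1}e^{-z}\det(I+zP_0)\,\mathrm dz.
\]
By \eqref{eq:detstep},
\begin{equation}\label{eq:Y}
\frac{s_k\Phi(P_k)}{\Phi(P_0)}=\int Y_k(z)\,\lambda_n(\mathrm dz),
\end{equation}
where
\[
Y_k(z)=s_0\prod_{j=0}^{k-1}\frac{1+y_j^\intercal R_j(z)y_j}{s_j}.
\]
The function $Y_k$ is positive and nonincreasing, and $Y_k(0)=s_k$.
Let $\Gamma_k(t)$ be the expression \eqref{eq:Gamma} with the product restricted to $j<k$.

\emph{Step 1: a fixed number of steps.}
Fix $j$ and $\zeta\ge0$, and write $R=R_j(n\zeta)$.
Then $\|R\|=O(1/n)$, and $R$ differs from $R_0(n\zeta)$ by a matrix of rank at most $j$.
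So $\tr R\to M(\zeta)>0$, uniformly over policies and sample paths.
Given $\F_j$, the variable $y_j^\intercal Ry_j$ has mean $s_j\tr R+\eta_j^\intercal R\eta_j$.
Its variance is at most $4\|R\|/\tr R$ times its squared mean.
Hence, for any sequence of policies,
\begin{equation}\label{eq:lln}
y_j^\intercal Ry_j=(1+o_p(1))\big(M(\zeta)s_j+\eta_j^\intercal R\eta_j\big).
\end{equation}
Let $t_j=\eta_j^\intercal P_j\eta_j$, which may be random and unbounded, and define $a_j$ by \eqref{eq:Gamma}.
Taking $\zeta=0$ in \eqref{eq:lln} shows by induction that $s_j=(1+o_p(1))a_j$.
Furthermore,
\begin{equation}\label{eq:top}
\eta_j^\intercal R\eta_j\ge\frac{t_j}{1+\zeta\|nP_j\|},
\end{equation}
with equality under $\pi^t$.
By eigenvalue interlacing and Assumption~\ref{as:hd}, $\|nP_j\|\to p_+$ uniformly.

\emph{Step 2: lower bound.}
Fix $k$ and $\varepsilon\in(0,1)$.
Choose $\zeta>\zeta_\star$ so close to $\zeta_\star$ that $M(\zeta)>1-\varepsilon$ and $(1+\zeta p_+)^{-1}>(1-\varepsilon)\delta$.
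By Step 1, for any sequence of policies,
\[
Y_k(n\zeta)\ge(1+o_p(1))(1-\varepsilon)^k\inf_t\Gamma_k(t).
\]
The integral in \eqref{eq:Y} is at least $\lambda_n([0,n\zeta])\,Y_k(n\zeta)$.
Use \eqref{eq:Philow} and Fatou's lemma, and then let $\varepsilon\downarrow0$.
This gives
\[
\liminf_{n\to\infty}\ \inf_\pi\frac{S_N(\pi)}{\Phi(P_0)}\ge\inf_t\Gamma_k(t).
\]
Setting $t_j=0$ for $j\ge k$ shows that
\[
\inf_t\Gamma(t)\le\inf_t\Gamma_k(t)\prod_{j\ge k}(1+\theta_\infty^{-j}).
\]
Let $k\to\infty$ and use \eqref{eq:cost2}.
This proves the lower bound on $J_N^\star$.

\emph{Step 3: cost of $\pi^t$.}
Fix a schedule $t$, and take $k$ beyond its support.
For $0\le\zeta'<\zeta_\star<\zeta''$, the integral in \eqref{eq:Y} lies between $(1-o(1))Y_k(n\zeta'')$ and $Y_k(n\zeta')+o(1)s_k$.
By Step 1, with equality in \eqref{eq:top}, it converges in probability to $\Gamma_k(t)$.
Also, $s_k\to a_k$ in probability.
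Since $s_{j+1}\le1+2t_j+2s_jg_j^\intercal P_jg_j$, the variables $s_0,\dots,s_k$ are bounded in $L^2$.
As $\Phi(P_k)\le\Phi(P_0)$, uniform integrability gives
\begin{equation}\label{eq:limits}
\frac{\E[s_k\Phi(P_k)]}{\Phi(P_0)}\to\Gamma_k(t),\qquad\frac{\E\Phi(P_k)}{\Phi(P_0)}\to\frac{\Gamma_k(t)}{a_k}.
\end{equation}

It remains to bound the last sum in \eqref{eq:Phiup}.
We have $\tr P_j\ge\theta-j\|P_0\|$.
So there are $c,c'>0$, independent of $k$, such that $\tr P_j\ge1+2c$ for all $j\le c'n$ and large $n$.
For $k\le j\le c'n$, put $P'=(P_j^{-1}+g_jg_j^\intercal)^{-1}$ and $s'=1+g_j^\intercal P_jg_j$.
Then $P_{j+1}\preceq P'\preceq P_j$.
The equality case of \eqref{eq:frec}, with $s_j$ replaced by one, gives $\E_j[s'\Phi(P')]\le2\Phi(P_j)$.
By Chebyshev's inequality, $s'<2+c$ has conditional probability $O(1/n)$.
Hence
\[
\E_j\Phi(P_{j+1})\le\Big(\frac2{2+c}+O(1/n)\Big)\Phi(P_j).
\]
Thus $\E\Phi(P_j)$ decays geometrically until time $c'n$, and it is nonincreasing afterward.
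Since $N\le e^{o(n)}$, for large $n$,
\[
\sum_{j=k}^{N-2}\E\Phi(P_j)\le C\,\E\Phi(P_k),
\]
with $C$ independent of $k$.

Since $v_j^\intercal Qv_j\le\tr(Q\Sx)\|\eta_j\|^2$, the first $k$ terms of \eqref{eq:cost2} total $O(n)\tr(Q\Sx)$.
This is negligible, because $\Phi(P_0)$ is exponential in $n$.
By \eqref{eq:Philow}, \eqref{eq:Phiup} and \eqref{eq:limits}, every limit point of $J_N(\pi^t)/(\tr(Q\Sx)\Phi(P_0))$ lies between $\Gamma_k(t)$ and $(1+C/a_k)\Gamma_k(t)$.
Letting $k\to\infty$ proves the first limit in the theorem.
Together with Step 2, it implies the second. \qedblack

\begin{thebibliography}{99}

\bibitem{DePersisTesi}
C.~De~Persis, P.~Tesi, Formulas for data-driven control: Stabilization, optimality, and robustness, IEEE Transactions on Automatic Control 65 (2020) 909--924.

\bibitem{vanWaarde}
H.~J.~van~Waarde, M.~K.~Camlibel, M.~Mesbahi, From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma, IEEE Transactions on Automatic Control 67 (2022) 162--175.

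\bibitem{DUST}
J.~Pilipovsky, P.~Tsiotras, DUST: A framework for data-driven density steering, arXiv:2408.02777 (2024).

\bibitem{GravellSummers}
B.~Gravell, T.~Summers, Robust learning-based control via bootstrapped multiplicative noise, arXiv:2002.10069 (2020).

\bibitem{Feldbaum}
A.~A.~Feldbaum, Dual control theory I, Automation and Remote Control 21 (1960) 874--880.

\bibitem{BarShalomTse}
Y.~Bar-Shalom, E.~Tse, Dual effect, certainty equivalence, and separation in stochastic control, IEEE Transactions on Automatic Control 19 (1974) 494--500.

\bibitem{AW71}
K.~J.~{\AA}str\"om, B.~Wittenmark, Problems of identification and control, Journal of Mathematical Analysis and Applications 34 (1971) 90--113.

\bibitem{Mesbah}
A.~Mesbah, Stochastic model predictive control with active uncertainty learning: A survey on dual control, Annual Reviews in Control 45 (2018) 107--117.

\bibitem{Sternby}
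J.~Sternby, A simple dual control problem with an analytical solution, IEEE Transactions on Automatic Control 21 (1976) 840--844.

\bibitem{Carruth}
J.~Carruth, M.~F.~Eggl, C.~Fefferman, C.~W.~Rowley, Optimal agnostic control of unknown linear dynamics in a bounded parameter range, preprint (2023).

\bibitem{WangLi}
Y.~Wang, Y.~Li, H.~Hjalmarsson, Dynamic programming for a linear-Gaussian dual control problem, arXiv:2610.18630 (2026).

\bibitem{WangJu}
Y.~Wang, Y.~Ju, H.~Hjalmarsson, Dual effect and certainty equivalence revisited for a linear-Gaussian dual control problem, arXiv:2610.30034 (2026).

\bibitem{Rantzer}
A.~Rantzer, Minimax optimal dual control: The single input case, arXiv:2604.18550 (2026).

\bibitem{Ho}
D.~Ho, Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty, arXiv:2608.13651 (2026).

\bibitem{AW73}
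K.~J.~{\AA}str\"om, B.~Wittenmark, On self tuning regulators, Automatica 9 (1973) 185--199.

\bibitem{Guo}
L.~Guo, Convergence and logarithm laws of self-tuning regulators, Automatica 31 (1995) 435--450.

\bibitem{Lai}
T.~L.~Lai, Asymptotically efficient adaptive control in stochastic regression models, Advances in Applied Mathematics 7 (1986) 23--45.

\bibitem{Cassel}
A.~Cassel, A.~Cohen, T.~Koren, Logarithmic regret for learning linear quadratic regulators efficiently, in: International Conference on Machine Learning, 2020.

\bibitem{SimchowitzFoster}
M.~Simchowitz, D.~J.~Foster, Naive exploration is optimal for online LQR, in: International Conference on Machine Learning, 2020.

\bibitem{ChenHazan}
X.~Chen, E.~Hazan, Black-box control for linear dynamical systems, in: Conference on Learning Theory, 2021.

\bibitem{Singhvi}
P.~Singhvi, Y.~Zou, A.~Bhattacharjee, Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits, arXiv:2609.28718 (2026).

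\bibitem{MSS}
A.~W.~Marcus, D.~A.~Spielman, N.~Srivastava, Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem, Annals of Mathematics 182 (2015) 327--350.

\bibitem{Athans}
M.~Athans, R.~Ku, S.~B.~Gershwin, The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty, IEEE Transactions on Automatic Control 22 (1977) 491--495.

\bibitem{MOA}
A.~W.~Marshall, I.~Olkin, B.~C.~Arnold, Inequalities: Theory of Majorization and Its Applications, 2nd Edition, Springer, 2011.

\bibitem{BaiSilverstein}
Z.~Bai, J.~W.~Silverstein, Spectral Analysis of Large Dimensional Random Matrices, 2nd Edition, Springer, 2010.

\end{thebibliography}

\end{document}
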